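# Improving the RIP Bound of Generalized Orthogonal Matching Pursuit by Sensing Dictionaries: Gains and Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized orthogonal matching pursuit (gOMP), which selects $N$ atoms at a time, finds a correct atom of a $K$-sparse signal in every iteration if $\delta_{NK+1}<\sqrt{N/(K+N)}$. We study how far this guarantee can be improved when the correlations are computed with an arbitrary sensing dictionary designed for the sensing matrix. We consider real, noise free measurements, fixed positive integers $N,L$, and $K\to\infty$. We construct matrices with $\delta_{LK}\le(1+o(1))\sqrt{(L+N-1)/K}$ on which no sensing dictionary guarantees a correct atom even in the first iteration. Conversely, we show that a dictionary guaranteeing one in every iteration exists whenever $\delta_{LK}\le\sqrt{c/K}$ for a fixed $c<\max\{N,L+(N-1)/2\}$. At order $NK+1$, the best possible gain over the known bound therefore lies asymptotically between $\sqrt{3/2-1/(2N)}$ and $\sqrt{2-1/N}$. For $N=1$ the two results meet, and the threshold for $K$-step recovery is $(1+o(1))\sqrt{L/K}$ for every $L$.**

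***Index Terms*—Compressive sensing, generalized orthogonal matching pursuit, restricted isometry property, sensing dictionary.**

## I. Introduction

The gOMP algorithm [1] recovers a $K$-sparse vector $x$ from $y=\Phi x$, where $\Phi$ is a real $m\times n$ matrix, by adding $N$ columns (atoms) to a support estimate in each iteration. Its guarantees are usually stated through the restricted isometry property (RIP).

*Definition 1:* The RIP constant $\delta_s$ of $\Phi$ is the least $\delta$ such that $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $s$-sparse $x$.

The standard analysis shows that every iteration selects a correct atom. In this way Satpathi, Das and Chakraborty [2] obtained the condition $\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}$ and, by raising the RIP order, the condition $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$. The latter was improved in [3], [4] to

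$$\delta_{NK+1}<\sqrt{N/(K+N)},\tag{1}$$

which extends Mo's bound for $N=1$ [5]. At equality in (1), the first iteration can fail [4].

The extremal matrix of [4] is, however, square and invertible. Its failure disappears if the correlations $\Phi^t r$ are replaced by $\Psi^t r$ for a suitable matrix $\Psi$. Such *sensing dictionaries* were introduced by Schnass and Vandergheynst [6] and analyzed through coherence. They include preconditioners and column weights, and leave the cost of an iteration unchanged. It is thus natural to ask how far the bounds of [2] can be improved with the best $\Psi$, and what a further increase of the RIP order buys.

In this letter we answer both questions within an explicit constant factor, for fixed $N$ and large $K$. For every $N\ge2$, sensing dictionaries beat (1) by a constant factor, but this factor is below $\sqrt2$. For $N=1$ we find the asymptotically exact threshold at every order $LK$.

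The closest earlier work on the role of the order is that of Juditsky and Nemirovski [7]. They show that a constant RIP bound of order $s$ yields a matrix $\Psi$ with $\Psi^t\Phi$ close enough to the identity to certify $\ell_1$ recovery at sparsity proportional to $\sqrt s$. This suggests the scale $\sqrt s/K$ found here. Like them we use convex duality, but a comparison with (1) depends on the leading constant, which needs different arguments.

For $N\ge2$, our negative result concerns the guarantee of a correct atom in *every* iteration, as in [1]–[4]. It does not exclude recovery after unsuccessful iterations. Indeed, [8] gives recovery in $\max\{K,\lfloor 8K/N\rfloor\}$ iterations under a constant RIP bound.

## II. Notations and a Brief Review of gOMP with a Sensing Dictionary

### A. Notations

The columns of $\Phi$ and $\Psi$ are $\phi_i$ and $\psi_i$, and $e_i$ is the $i$-th coordinate vector. We write $\|\cdot\|$ for the Euclidean and operator norms, $v_P$ for $v$ with its entries outside $P$ set to zero, and $A=\Phi^t\Phi-I$. If the supports of $v,w$ have at most $t$ elements together, then

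$$|v^tAw|\le\delta_t\|v\|\,\|w\|.\tag{2}$$

Throughout, $N$ and $L$ are fixed positive integers, $K\to\infty$, and the order $s=s(K)$ satisfies $s/K\to L$. Both orders used in [2] correspond to $L=N$. Implied constants never depend on $m$, $n$ or $\Phi$.

### B. The Algorithm

Start with $\Lambda^0=\emptyset$ and $r^0=y$. The *score* of index $i$ at step $k$ is $|\langle\psi_i,r^k\rangle|$. The $N$ indices outside $\Lambda^k$ with the largest scores (or all remaining indices, if fewer) are added to form $\Lambda^{k+1}$. The residual $r^{k+1}$ is the least squares error of $y$ on the columns of $\Phi$ indexed by $\Lambda^{k+1}$. The algorithm stops when the residual vanishes or after $K$ steps. The choice $\Psi=\Phi$ gives gOMP.

*Definition 2:* $\Psi$ is *successful* for $\Phi$ if, for every nonzero $K$-sparse $x$ and every resolution of ties, each iteration adds an index of $\mathrm{supp}(x)$ until all have been found. We denote by $\delta^*(N,K,s)$ the supremum of all $\delta$ such that every $\Phi$, of any size, with $\delta_s<\delta$ has a successful $\Psi$.

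## III. Proposed Bounds

The sufficient condition uses two lemmas. The first is a standard averaging argument.

*Lemma 1:* If $t=O(s)$, then $\delta_t=O(\delta_s)$. If $t\le(1+o(1))s$, then $\delta_t\le(1+o(1))\delta_s$.

*Proof:* We may assume $t\ge s$. Let $A'$ be a $t\times t$ principal submatrix of $A$ (padded with zeros if $t>n$), and let $\Pi$ project on $s$ random coordinates. Then $\mathbb E\,\Pi A'\Pi=p_2A'+(p_1-p_2)\,\mathrm{diag}(A')$, where $p_1=s/t$ and $p_2=\frac{s(s-1)}{t(t-1)}$. Hence $\delta_t\le(1+p_1-p_2)\delta_s/p_2$. □

*Lemma 2:* Let $\delta_s=O(K^{-1/2})$, and let $x$ be a random $K$-sparse vector with $\|x\|^2=K$. Let $P_0(1),\dots,P_0(n)$ be index sets of size $O(K)$, and fix $\varepsilon>0$. For large $K$, there are nonrandom sets $P(i)\supseteq P_0(i)$ of size $O(K)$, with a constant depending on $\varepsilon$, such that

$$\Big|\mathbb E\sum_i\sum_{j\in P(i)}x_iA_{ij}x_j\Big|\le\varepsilon K.$$

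*Proof:* See Appendix A. □

*Theorem 1:* Fix $0<c<\max\{N,\,L+(N-1)/2\}$. For all sufficiently large $K$, every $\Phi$ with

$$\delta_s\le\sqrt{c/K}$$

has a successful sensing dictionary. With it, every $K$-sparse signal is recovered in at most $K$ iterations.

*Proof:* By Lemma 1, $\delta_{NK+K}=O(K^{-1/2})<1$, so success implies recovery. Suppose that, for infinitely many $K$, some such $\Phi$ has no successful dictionary.

*Step 1: Duality.* Consider the compact set of triples $(u,x,h)$ in which

- $u\in\{0,\pm1\}^n$ has exactly $N$ nonzero entries;
- $x$ is $K$-sparse and $\|x\|^2=K$;
- $h$ is $NK$-sparse and $\|h\|\le K^{1/4}$;
- $x$ and $h$ vanish on $\mathrm{supp}(u)$.

Put $z=x-(K/N)u$. We claim that any $\Psi$ satisfying $z^t\Psi^t\Phi(x+h)>0$ for all triples is successful.

Indeed, as in [2], a residual has the form $\Phi(x+h)$, where $x$ is the part of the signal outside $\Lambda^k$ and $h$ is supported on $\Lambda^k$. The normal equations give $\|h\|\le\delta_{NK+K}\|x\|/(1-\delta_{NK+K})$. After scaling to $\|x\|^2=K$, we have $\|h\|=O(1)$. Let $g=\Psi^t\Phi(x+h)$, and let $u$ carry the signs of $g$ on any set $W$ of $N$ unselected incorrect indices. Since $\|x\|_1\le K$,

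$$\max_{j\in\mathrm{supp}(x)}|g_j|\ge\frac{x^tg}{K}>\frac1N\sum_{i\in W}|g_i|.$$

Thus $W$ cannot be selected, which proves the claim.

As no such $\Psi$ exists, the separation theorem puts $0$ in the convex hull of the matrices $\Phi(x+h)z^t$. So there is a finitely supported distribution of triples with

$$\mathbb E\big[z_i\,(I+A)(x+h)\big]=0\quad\text{for every }i.\tag{3}$$

Taking the $i$-th coordinate, summing over $i$ and using (2), we obtain

$$\mathbb E\,u^tAx=N+o(1).\tag{4}$$

By (2) and Lemma 1, the left side is at most $(1+o(1))\sqrt{cN}$. Hence $c\ge N$.

*Step 2: Removing the predictable part of $x$.* Draw a triple, draw $i$ uniformly from $\mathrm{supp}(u)$, and multiply the triple by $u_i$. This preserves (3) and (4), and makes $u_i=1$. Then $\mathbb E(Ax)_i=1+o(1)$.

Fix $\varepsilon\in(0,1)$. Let $P_0(i)$ be the set of coordinates at which $\mathbb E[x\mid i]$ has magnitude at least $\varepsilon$, taking it empty if $i$ never occurs. It has at most $K/\varepsilon$ elements. Take $P(i)$ from Lemma 2 and write

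$$x=a+b,\qquad a=x_{P(i)}.$$

The vector $\bar b=\mathbb E[b\mid i]$ has $\|\bar b\|_\infty\le\varepsilon$ and $\|\bar b\|_1\le K$, so $\|\bar b\|^2\le\varepsilon K$.

For each fixed index $l$, (3) gives $\mathbb E[z_lx]=-\mathbb E[z_l(Ax+h+Ah)]$. Restricted to $P(l)$, this vector has norm $O(K^{1/4})\,\mathbb E|z_l|$, while row $l$ of $A$ has norm $O(K^{-1/2})$. Since $\|z\|_1\le2K$,

$$\mathbb E\sum_l\sum_{j\in P(l)}z_lA_{lj}x_j=O(K^{3/4}).$$

The left side equals the expectation in Lemma 2 minus $K\,\mathbb E(Aa)_i$. Therefore $|\mathbb E(Aa)_i|\le\varepsilon+o(1)$, and

$$\alpha:=\mathbb E(Ab)_i\ge1-\varepsilon-o(1).\tag{5}$$

*Step 3: Two applications of the RIP.* Put $u'=u-e_i$, $f=\mathbb E\|b\|^2/K$ and $\mu=\mathbb E[u'^tAb]/(N-1)$, with $\mu=0$ if $N=1$. By (4), $\mathbb E[u'^tAa]=(N-1)(1-\mu+o(1))$. Applying (2), Lemma 1 and the Cauchy–Schwarz inequality gives

$$(N-1)(1-\mu+o(1))^2\le(1+o(1))\,c\,(1-f).\tag{6}$$

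Next let $M=\lfloor\sqrt K\rfloor$. Given $i$, draw $L+M$ independent copies $(u'_r,b_r)$ of $(u',b)$, and set

$$p=\sum_{r\le L}b_r,\qquad w=\sum_{r\le L}u'_r-\frac{L-1}{M}\sum_{r>L}u'_r,\qquad v=L\alpha e_i+\mu w.$$

The second sum in $w$ cancels, in expectation, the cross terms between different copies. Thus $\mathbb E\,w^tAp=L(N-1)\mu$, and

$$\mathbb E\,v^tAp=L^2\alpha^2+L(N-1)\mu^2=:Q.$$

Given $i$, the vector $w$ has mean $\bar u=\mathbb E[u'\mid i]$ and total variance $(L+(L-1)^2/M)(N-1-\|\bar u\|^2)$. Also $w_i=0$. Consequently,

$$\mathbb E\|v\|^2\le(1+o(1))Q,\qquad \mathbb E\|p\|^2\le LK(f+L\varepsilon).$$

The supports of $v$ and $p$ have at most $LK+O(\sqrt K)$ elements together. By (2), Lemma 1 and the Cauchy–Schwarz inequality,

$$L\alpha^2+(N-1)\mu^2\le(1+o(1))\,c\,(f+L\varepsilon).\tag{7}$$

Add (6) and (7), use (5) and $\mu^2+(1-\mu)^2\ge1/2$, and let $K\to\infty$. This gives

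$$L(1-\varepsilon)^2+\frac{N-1}{2}\le c\,(1+L\varepsilon).$$

As $\varepsilon$ is arbitrary, $c\ge L+(N-1)/2$. Together with $c\ge N$, this contradicts the choice of $c$. □

We now turn to the counterexample. Let $K\ge N+3$ and $\beta=1/(K-2)$. We build finite families $B_l$ of unit vectors $v_j$, each carrying a label $\theta_j\in\mathbb R^2$. The recursion is modelled on the classical constructions of triangle-free graphs of large chromatic number [9]. It uses the following theorem of Erdős and Hajnal [10]: for all $N$ and $q$, there is a finite $N$-uniform hypergraph in which two edges share at most one vertex and every $q$-colouring of the vertices has a monochromatic edge. For $N=1$ a single edge suffices.

The family $B_0$ consists of $6N$ orthonormal vectors in three classes of size $2N$. The classes are labelled by the unit vectors at angles $0^\circ$, $60^\circ$ and $120^\circ$.

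To form $B_{l+1}$, take such a hypergraph for $|B_l|$ colours and place mutually orthogonal copies of $B_l$ at its vertices. For each edge and each $j\in B_l$, let $W$ be the $N$ copies of $j$ on that edge. Add a set $T$ of $K-1$ vectors, with label $0$, of the form

$$\beta\sum_{i\in W}v_i+w_k,\qquad k=1,\dots,K-1.$$

The $w_k$ lie in a new orthogonal subspace and have Gram matrix $I-N\beta^2\mathbf 1\mathbf 1^t$, which is possible since $N(K-1)\beta^2\le1$. We call $(W,T)$ a *cell*. Each of $W,T$ is orthonormal, and all inner products between them equal $\beta$.

*Lemma 3:* Let $B$ consist of $B_R$ and one further orthogonal copy of $B_0$. The matrix with columns $v_{\mathbf a}=v_{a_1}\otimes\cdots\otimes v_{a_D}$, $\mathbf a\in B^D$, satisfies, uniformly in $R$ and $D$,

$$\delta_s\le\beta\Big(\sqrt{s+(N-1)K}+O(s^{3/8}\log s)\Big)+s\beta^2.$$

*Proof:* See Appendix B. □

*Lemma 4:* For every $\eta>0$ there is $\kappa=\kappa(N,\eta)>0$ with the following property. For all large $m$, there is a family $\mathcal Z$ of at most $e^{\eta m}$ matrices of size $m\times2$ and norm at most $1$ such that, for any $m\times2$ matrices $U_0,\dots,U_N$ with orthonormal columns, some $Z\in\mathcal Z$ has $\sigma_{\min}(U_k^tZ)\ge\kappa$ for all $k$.

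*Proof:* See Appendix C. □

*Theorem 2:* For $K\ge N+3$, there are matrices $\Phi$ with unit norm columns, $n/m$ arbitrarily large, and

$$\delta_s\le(1+o(1))\sqrt{\frac{L+N-1}{K}},$$

that have the following property. For every $\Psi\in\mathbb R^{m\times n}$, there is a nonzero $K$-sparse signal for which, under some resolution of ties, the first iteration selects no correct atom.

*Proof:* The idea is that many copies of a tensor power force $\Psi$ to act, on some copy of $B$, essentially as a choice of bounded weights $d_i$. The cells then force these weights to grow beyond their bound.

*Step 1: The matrix.* Put $\tau=K^{-2}$ and $\eta=\tau^2/5$. Take $\kappa$ from Lemma 4, put $\gamma=\tau\kappa$, and choose $R$ with $(1+1/K)^R\gamma/20>1$. Let $B$ be as in Lemma 3, with Gram matrix $G$, and number its elements by the residues modulo $q=|B|$. We choose a small $\omega\in(0,1)$, then a large $D$, and finally a large $m$, all independently of $\Psi$.

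Repeat members of $\mathcal Z$ to obtain a list of length $\lfloor e^{\eta m}\rfloor$. For each entry $Z$, take an independent, uniformly random isometry $J_Z$ from the span of the $v_{\mathbf a}$ into $\mathbb R^m$. Two vectors $J_Zv_{\mathbf a}$ from different entries have inner product exceeding $\tau$ in magnitude with probability at most $2e^{-m\tau^2/2}$. For large $m$, a union bound lets us fix isometries for which this never happens. Define the columns

$$\phi_{Z,\mathbf a}=J_Zv_{\mathbf a}+\tau Z\,\theta_{a_1+\cdots+a_D}.$$

Their Gram matrix differs entrywise by at most $4\tau$ from the block diagonal matrix with blocks $G^{\otimes D}$. Lemma 3 therefore gives the required bound on $\delta_s$. Normalizing the columns changes $\delta_s$ by $O(s\tau)$ and preserves the set of observations arising from each support. We may thus work with the columns as defined.

*Step 2: The scale of $\Psi$.* Suppose that $\Psi$ always succeeds in the first iteration. Then, for every nonzero $K$-sparse $x$ and every set $S$ of $N$ indices,

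$$\min_{i\in S}|\langle\psi_i,\Phi x\rangle|\le\max_{j\in\mathrm{supp}(x)}|\langle\psi_j,\Phi x\rangle|,\tag{8}$$

and the right side is positive.

Choose a unit vector $\xi$ minimizing the $(2N-1)$-th largest of the distances from the $\psi_i$ to the line $\mathbb R\xi$. This minimum is positive. Otherwise, we could take two indices whose $\psi_i$ lie on the line, and a nonzero $x$ supported on them with $\Phi x\perp\xi$, making the right side of (8) zero.

Scale $\Psi$ so that the minimum is $1$. Apart from at most $2N-2$ *irregular* indices,

$$\psi_i=t_i\xi+\psi_i',\qquad\|\psi_i'\|\le1.$$

Now select $N$ disjoint pairs of columns of $\Psi$. Each pair consists of a longest unused column and an unused column at distance at least $1$ from its span. This is possible because at least $2N-1$ columns are that far from any line through the origin.

Each pair has smallest singular value at least $1/\sqrt2$. Let $U_k$ be an orthonormal basis of the span of the $k$-th pair. One member of that pair has score at least $\|U_k^t\Phi x\|/2$, so (8) gives

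$$\max_{j\in\mathrm{supp}(x)}|\langle\psi_j,\Phi x\rangle|\ge\tfrac12\min_{1\le k\le N}\|U_k^t\Phi x\|.\tag{9}$$

Let $U_0$ be an orthonormal basis of a plane containing $\xi$. Fix the $Z$ supplied by Lemma 4, and write $J=J_Z$. In particular, $\|Z^t\xi\|\ge\kappa$. From now on, all signals are supported in this block.

*Step 3: Reduction to weights.* Put $g_{\mathbf a}=J^t\psi'_{\mathbf a}$, with $g_{\mathbf a}=0$ for irregular indices, and $d_{\mathbf a}=\langle g_{\mathbf a},v_{\mathbf a}\rangle\in[-1,1]$. A *line* in $B^D$ is obtained by varying one coordinate. Define its cost as the number of irregular indices on it, plus

$$\sum_{\mathbf a,\mathbf b}\big\langle g_{\mathbf a},\,v_{\mathbf b}-\langle v_{\mathbf a},v_{\mathbf b}\rangle v_{\mathbf a}\big\rangle^2+\sum_{\mathbf a}\sum_{k=0}^N\|U_k^tJv_{\mathbf a}\|^2,$$

where $\mathbf a,\mathbf b$ range over the line.

Fix $\mathbf a$ and $j\in B$, and form $\mathbf b$ by replacing one coordinate of $\mathbf a$ by $j$. The $D$ resulting vectors $v_{\mathbf b}-\langle v_{\mathbf a},v_{\mathbf b}\rangle v_{\mathbf a}$ are orthogonal and have norm at most $1$. Bessel's inequality, together with $\|G^{\otimes D}\|=\|G\|^D$, bounds the average cost of a line by

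$$2Nq^{1-D}+q^2/D+2(N+1)q\,(\|G\|/q)^D.$$

This tends to zero with $D$, since $\|G\|<q$.

On a fraction $1/q$ of the lines, the fixed coordinates sum to zero, so the labels agree with those of $B$. For large $D$, one such line has cost at most $\omega^2$. It contains no irregular index. Identifying it with $B$, we have for all $i,j\in B$

$$\langle\psi_i,\phi_j\rangle=t_i\langle\xi,\phi_j\rangle+\tau\langle Z^t\psi_i',\theta_j\rangle+d_iG_{ij}+O(\omega),\tag{10}$$

$$U_k^t\phi_j=\tau U_k^tZ\theta_j+O(\omega),\qquad\langle\xi,\phi_j\rangle=\tau\langle Z^t\xi,\theta_j\rangle+O(\omega).\tag{11}$$

Here and below, constants in $O(\omega)$ depend only on $N$ and $K$. In particular, they do not depend on the possibly large numbers $t_i$.

*Step 4: Every copy of $B_0$ contains an index with $|d_i|\ge\gamma/20$.* Suppose that some copy does not. Since $\|Z^t\xi\|\ge\kappa$, there are $\tilde\theta_j=\theta_j+O(\omega)$ with $\langle\xi,\phi_j\rangle=\tau\langle Z^t\xi,\tilde\theta_j\rangle$ exactly. In terms of the linear forms $\ell_i=\tau\langle Z^t\psi_i,\cdot\rangle$, (10) becomes

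$$\langle\psi_i,\phi_j\rangle=\ell_i(\tilde\theta_j)+d_iG_{ij}+O(\omega).$$

Let $x\neq0$ be supported on indices $a,b$ from different classes of the copy. Put $\Theta=x_a\tilde\theta_a+x_b\tilde\theta_b$ and $F=\max\{|\ell_a(\Theta)|,|\ell_b(\Theta)|\}$.

We have $\|x_a\theta_a+x_b\theta_b\|\ge\frac{\sqrt3}{2}\|x\|_\infty$. For small $\omega$, (9) and (11) show that $a$ or $b$ has score at least $0.4\gamma\|x\|_\infty$. Each score in the copy differs from $|\ell_i(\Theta)|$ by at most $0.08\gamma\|x\|_\infty$. Hence $F\ge0.32\gamma\|x\|_\infty$, and each such difference is at most $F/4$. In particular, the map $x\mapsto(\ell_a(\Theta),\ell_b(\Theta))$ is invertible.

Choose $a,b$ in different classes minimizing $|\det(\ell_a,\ell_b)|$. Every $i$ in the third class then has $\ell_i=\lambda_i\ell_a+\lambda_i'\ell_b$ with $|\lambda_i|,|\lambda_i'|\ge1$. For $N$ of these indices, $\lambda_i\lambda_i'$ has the same sign $\sigma$.

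Choose $x$ with $\ell_a(\Theta)=1$ and $\ell_b(\Theta)=\sigma$. These $N$ indices have scores at least $7/4$, while $a$ and $b$ have scores at most $5/4$. This contradicts (8).

*Step 5: Growth of the weights.* By (11), the extra copy of $B_0$ contains an index $a$ with $|\langle\xi,\phi_a\rangle|\ge\gamma/3$. For a cell $(W,T)$, choose the $K$-sparse signal

$$x=\sum_{j\in T}e_j+x_ae_a\quad\text{with}\quad\langle\xi,\Phi x\rangle=0.$$

The labels on $T$ vanish, so $x_a=O(\omega)$. By (10), up to $O(\omega)$, the scores are $\frac{K-1}{K-2}|d_i|$ on $W$, $|d_j|$ on $T$, and $0$ at $a$. For small $\omega$, (8) therefore gives

$$\min_{i\in W}|d_i|\ge\lambda\ge\gamma/20\quad\Longrightarrow\quad\max_{j\in T}|d_j|\ge(1+1/K)\lambda.\tag{12}$$

We claim that each copy of $B_l$ in the construction contains an index with $|d_i|\ge(1+1/K)^l\gamma/20$. Step 4 is the case $l=0$. Within a copy of $B_{l+1}$, colour each copy of $B_l$ by the position of such an index. A monochromatic edge gives a cell to which (12) applies, completing the induction. For $l=R$, the claim contradicts $|d_i|\le1$. □

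*Corollary 1:* For fixed positive integers $N,L$, as $K\to\infty$ with $s/K\to L$,

$$\max\Big\{N,\;L+\frac{N-1}{2}\Big\}-o(1)\;\le\;K\,\delta^*(N,K,s)^2\;\le\;L+N-1+o(1).$$

The bounds agree if $N=1$ or $L=1$. For $s=NK$ and $s=NK+1$,

$$\sqrt{\frac32-\frac1{2N}}-o(1)\;\le\;\frac{\delta^*(N,K,s)}{\sqrt{N/(K+N)}}\;\le\;\sqrt{2-\frac1N}+o(1).$$

Since Theorem 2 concerns only the first iteration, the same bounds hold if $\Psi$ may depend on the current support estimate.

## IV. Conclusions

For fixed $N$ and large $K$, we have bounded the improvement that any sensing dictionary can bring to the RIP condition for a correct atom in every gOMP iteration. At the orders used in [2], the gain over (1) is roughly 12% to 22% for $N=2$, and this range tends to 22% to 41% as $N$ grows. For $N=1$, multiplying the RIP order $K$ by an integer $L$ multiplies the threshold by $\sqrt L$ asymptotically.

The exact constant remains open when $N,L\ge2$. Theorem 1 is an existence result, and we have not given an efficient way to compute its dictionary.

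## Appendix A
### Proof of Lemma 2

We first show that only $O(K)$ rows of $A$ can have appreciable energy on a set $P$ of size $O(K)$. Precisely, for fixed $\rho>0$,

$$\#\Big\{i:\sum_{j\in P}A_{ij}^2\ge\rho/K\Big\}=O(K).\tag{A.1}$$

Restrict the rows to $P$ and pad them with zeros, obtaining vectors $a_i$ in dimension $d=\max\{|P|,K\}$. Let $g$ be uniform on the sphere of radius $\sqrt d$. By (2) and Lemma 1, the sum of $\langle a_i,g\rangle^2$ over any $K$ rows is at most a constant $C$. So fewer than $K$ rows have $\langle a_i,g\rangle^2>C/K$. Each row counted in (A.1) has this property with probability at least $\Pr(g_1^2>C/\rho)$, which has a positive limit. Taking expectations proves (A.1).

Next, let $T=\mathrm{supp}(x)$, and let $S\subseteq T\times T$ contain $\nu K^2>0$ pairs. Then

$$\sum_{(i,j)\in S}|x_iA_{ij}x_j|\le C_0\,\nu^{1/6}K,\qquad C_0=3\delta_K\sqrt K=O(1).\tag{A.2}$$

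Indeed, $\sum_{|x_i|>r}|x_i|\le K/r$, so pairs with $|x_i|>r$ or $|x_j|>r$ contribute at most $2(K/r)\delta_K\sqrt K$. The Frobenius norm of $A$ on $T\times T$ is at most $\delta_K\sqrt K$, so the other pairs contribute at most $r^2\sqrt\nu\,K\delta_K\sqrt K$. Now take $r=\nu^{-1/6}$.

Fix $\gamma\in(0,1/4)$. Given sets $P(i)$ of size $O(K)$, let $I(i)$ consist of the rows of $A$ having at least $\gamma K$ entries of magnitude at least $\gamma/K$ in $P(i)$. By (A.1), $|I(i)|=O(K)$. Form $P^+(i)$ by adding to $P(i)$ every $j$ that lies in $P(l)$ for at least $\gamma K$ indices $l\in I(i)$. By counting, $|P^+(i)|=O(K)$.

Iterate this enlargement, starting from $P_0$. Since $|T\times T|\le K^2$, within $1/\gamma$ steps we reach sets $P(i)$ with

$$\mathbb E\,\#\{(i,j)\in T\times T:\ j\in P^+(i)\setminus P(i)\}\le\gamma K^2.\tag{A.3}$$

We show that these sets work for small $\gamma$. On $T\times T$, let $H_{ij}=1$ if $j\in P(i)$ and $|A_{ij}|\ge\gamma/K$, and let $H_{ij}=0$ otherwise. The matrix $\Gamma=HH^tH/K^2$ has entries in $[0,1]$ and three further properties.

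(a) If $\Gamma_{ij}\ge2\gamma$, then $j\in P^+(i)$. Indeed, at least $\gamma K$ indices $l$ then satisfy $(HH^t)_{il}\ge\gamma K$ and $H_{lj}=1$. Each of them belongs to $I(i)$ and has $j\in P(l)$.

(b) At most $(4\gamma)^{1/3}K^2$ pairs have $H_{ij}=1$ and $\Gamma_{ij}<4\gamma$. If there are $\nu K^2$ such pairs, their indicator matrix $H'$ satisfies

$$\nu^4K^4\le\|H'\|^4\le\mathrm{tr}\big((H'H'^t)^2\big)\le4\gamma\nu K^4.$$

(c) For every fixed polynomial $\pi$, we have $\sum_{i,j\in T}x_iA_{ij}x_j\,\pi(\Gamma_{ij})=O(\sqrt K)$. To see this, write $\Gamma_{ij}=\langle p_i,p_j'\rangle$, where $p_i$ is row $i$ of $HH^t/K^{3/2}$ and $p'_j$ is column $j$ of $H/\sqrt K$. These vectors have norm at most $1$. Their tensor powers represent $\Gamma_{ij}^k$ in the same way. Applying (2) to each coordinate and then the Cauchy–Schwarz inequality bounds the sum for each monomial by $\delta_KK$.

Choose a polynomial $\pi:[0,1]\to[0,1]$ that is at most $\gamma$ on $[0,2\gamma]$ and at least $1-\gamma$ on $[4\gamma,1]$. We estimate the error of replacing the indicator of $j\in P(i)$ by $\pi(\Gamma_{ij})$ in the sum of the lemma.

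Pairs with $|A_{ij}|<\gamma/K$ contribute at most $\gamma K$. Pairs where the two factors differ by at most $\gamma$ contribute at most $C_0\gamma K$. By (a), every remaining pair is counted in (b) or in (A.3). By (A.2) and concavity, the total expected error is $O(\gamma^{1/18})K$, with a constant independent of $\gamma$. Choosing $\gamma$ small and applying (c) completes the proof. □

## Appendix B
### Proof of Lemma 3

Make $B$ a graph by joining $W$ to $T$ completely in each cell. Adjacent vectors have inner product $\beta$. Distinct nonadjacent vectors have inner product in $[0,\beta^2]$, by induction. Indeed, a new vector and a nonadjacent old one have inner product at most $\beta\cdot\beta$. New vectors from different hyperedges have inner product at most $\beta^2$. Those from different cells on the same hyperedge have inner product at most $N\beta^3\le\beta^2$.

The construction also gives two combinatorial properties. First, each vertex has at most $N$ earlier neighbours, so $r$ vertices span at most $N(r-1)$ edges. Second, two vertices either have at most $N$ common neighbours, or lie in the set $W$ of a cell and have exactly its $T$ as common neighbours. The latter follows because a new vertex has at most one neighbour in each old copy, and two copies lie on at most one hyperedge.

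Give $B^D$ the Cartesian product graph, in which each line is a copy of $B$. The off-diagonal entries of $G^{\otimes D}$ equal $\beta$ on edges and lie in $[0,\beta^2]$ elsewhere. It therefore suffices to show that every subgraph on $s$ vertices has spectral radius at most $\sqrt{s+(N-1)K}+O(s^{3/8}\log s)$.

Any $r$ vertices of $B^D$ span at most $Nr\log_2r$ edges. To see this, split them by a nonconstant coordinate, and let the largest class have size $r_1$. They meet at least $r_1$ lines in that direction, so at most $N(r-r_1)$ edges join different classes. Every other class has size at most $r/2$, and induction proves the claim. By repeatedly removing a vertex of least degree, our subgraph can thus be oriented with out-degrees at most $2N\log_2s$.

Let $v$ be a nonnegative unit eigenvector for its spectral radius. Call a vertex *heavy* if $v_i\ge s^{-1/8}$, and *light* otherwise. There are at most $s^{1/4}$ heavy vertices. In the quadratic form, edges between heavy vertices contribute at most $s^{1/4}$. By the orientation, edges between light vertices contribute $O(s^{-1/8}\|v\|_1\log s)=O(s^{3/8}\log s)$. The other edges contribute at most the norm of the heavy-by-light adjacency matrix.

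Discard each light vertex adjacent to two heavy vertices that have at most $N+1$ common neighbours in $B^D$. This removes $O(s^{1/2})$ columns, of total Frobenius norm $O(s^{3/8})$. Call the remaining matrix $F$.

Vertices not on a common line have at most two common neighbours. Hence, if a remaining light vertex $j$ has two or more heavy neighbours, they all lie on one line through $j$. They then lie in the set $W$ of the unique cell on that line with $j\in T$. Only vertices of this $T$ can share two heavy neighbours with $j$.

Thus each row of $F^tF$ has fewer than $K$ entries exceeding $1$, and none exceeding $N$. It follows that $\|F\|^2\le s+(N-1)K$. □

## Appendix C
### Proof of Lemma 4

Put $r=2N+2$. Write $U_k=UV_k$, where $U$ is $m\times r$, and both $U$ and the $V_k$ have orthonormal columns. The polynomial $\prod_k\det(V_k^tZ_0)$ in the entries of an $r\times2$ matrix $Z_0$ is nonzero. By compactness of the set of tuples $(V_0,\dots,V_N)$, there is $\kappa_0=\kappa_0(N)>0$ such that we can always choose $Z_0$ with $\|Z_0\|\le1$ and $\sigma_{\min}(V_k^tZ_0)\ge\kappa_0$ for all $k$.

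Split the $m$ coordinates into $g$ fixed groups of size at most $\lceil m/g\rceil$. Diagonalizing the contribution of each group to $U^tU=I_r$ expresses $I_r$ as a sum of $gr$ positive semidefinite matrices of rank at most one. By the Cauchy–Binet formula, some $r$ of them have a sum with determinant at least $(gr)^{-r}=:\kappa_1^2$. The eigenvalues of this sum are at most $1$, so each is at least $\kappa_1^2$.

Consequently, the rows of $U$ in at most $r$ groups form a matrix with smallest singular value at least $\kappa_1$. There is then a matrix $Z$ supported on these rows with $\|Z\|\le1$ and $U^tZ=\kappa_1Z_0$.

Put $\kappa=\kappa_0\kappa_1/2$. For each choice of $r$ groups, take a $\kappa$-net, in operator norm, of the unit ball of $m\times2$ matrices supported on them. The union $\mathcal Z$ of these nets has the required property, and

$$|\mathcal Z|\le g^r(1+2/\kappa)^{2r\lceil m/g\rceil}.$$

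Since $\log(1/\kappa)=O(\log g)$, this is at most $e^{\eta m}$ for a sufficiently large fixed $g$ and all large $m$. □

## References

[1] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6202–6216, 2012.

[2] S. Satpathi, R. L. Das, and M. Chakraborty, "Improving the bound on the RIP constant in generalized orthogonal matching pursuit," *IEEE Signal Process. Lett.*, vol. 20, no. 11, pp. 1074–1077, 2013.

[3] J. Wen, Z. Zhou, D. Li, and X. Tang, "A novel sufficient condition for generalized orthogonal matching pursuit," arXiv:1603.01507.

[4] W. Chen and H. Ge, "A sharp bound on RIC in generalized orthogonal matching pursuit," arXiv:1604.03306.

[5] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708.

[6] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, vol. 56, no. 5, pp. 1994–2002, 2008.

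[7] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, vol. 127, pp. 57–88, 2011.

[8] J. Wang, S. Kwon, P. Li, and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," arXiv:1304.0941.

[9] A. A. Zykov, "On some properties of linear complexes," *Mat. Sbornik*, vol. 24, pp. 163–188, 1949.

[10] P. Erdős and A. Hajnal, "On chromatic number of graphs and set-systems," *Acta Math. Acad. Sci. Hungar.*, vol. 17, pp. 61–99, 1966.
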